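# Gradient Descent Is Optimal at Every Width: How much over-parametrization accelerates learning a single teacher neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Wider networks train faster, but it has been unclear whether a better optimizer could give a narrow network the same speed. We settle the worst case of this question for a teacher neuron with quadratic activation. On every data set, gradient descent with $K$ student neurons and a small injected noise reaches relative error $\frac{2}{K+2}+\delta$ in polynomial time. For every fixed $K$, reaching $\frac{2}{K+2}-\delta$ is NP-hard, even if a Lipschitz network of any depth is placed on top of the $K$ neurons. Gradient descent is therefore optimal among all efficient algorithms at every width, and each added neuron gives a super-polynomial acceleration unless NP = RP.

The reason is that the square loss solves its own Stein equation. Solving this equation for other losses gives surrogates on which gradient descent is again exactly optimal. For the activation $|z|^p$ the threshold is $v_p/(K+v_p)$ with an explicit $v_p$. Finally, for every smooth non-monotone activation, gradient descent attains the best efficiently achievable error up to a constant factor. That error is either $\Theta(1/K)$ or tends to an explicit positive limit.

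## 1 Introduction

Adding neurons to a network often reduces the number of iterations needed to train it. Livni et al. (2014) observed this in experiments. Arora et al. (2018) showed that, in linear networks, extra parameters can act like momentum with an adaptive learning rate. If that were the whole explanation, a small network with a good optimizer could replace a large one.

Wang and Abernethy (2021) argued that it is not, and proposed a test case. A single teacher neuron produces labels $y_i=(x_i^\top w_*)^2$, and $K$ student neurons, the columns of $W\in\mathbb R^{d\times K}$, minimize

$$f(W)=\frac1{4n}\sum_{i=1}^n\big(\|W^\top x_i\|^2-y_i\big)^2. \tag{1}$$

They analyzed an approximation of the population dynamics for Gaussian inputs. They also found experimentally that tuning the step size does not remove the advantage of a larger $K$. Other activations and multiple teacher neurons were left for future work.

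With Gaussian inputs, one neuron already converges in logarithmically many iterations (Chen et al., 2019), so width has little room to help. We keep objective (1), allow arbitrary inputs, and compare a wide student with *every* efficient way of training a narrower one. Our results are as follows.

- **The square loss (Theorem 5).** Noisy gradient descent on (1) reaches relative error $2/(K+2)$, for any number of teacher neurons. Doing better with $K$ neurons is NP-hard, even for one teacher neuron. No step size schedule, momentum, or second-order method can make up for one missing neuron (Corollary 6).
- **Every loss (Theorem 7).** For any continuous loss of polynomial growth in the $K$ pre-activations, gradient descent on an explicit surrogate attains the NP-hardness threshold exactly.
- **Every smooth activation (Theorem 9).** Width is unnecessary for monotone activations. For the others, the best efficiently achievable error is $\Theta(1/K)$ if no two level sets interlace, and tends to an explicit positive constant otherwise.

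The lower bounds are for worst-case inputs and fixed $K$. They make no claim about Gaussian inputs.

## 2 Related works

**Over-parametrization:** For Gaussian inputs and quadratic activation, Arnaboldi et al. (2023) find that width improves the escape time of SGD by only a constant factor; see Bocchi et al. (2026) for several teacher neurons. Width can also slow the final phase of training (Xu and Du, 2023). These works study particular algorithms. They do not address whether another algorithm could replace width.

**Quadratic activation and low-rank optimization:** The closest work is McRae (2025). His deterministic landscape inequality contains the bound $2/(K+2)$ at exact second-order critical points of (1), and he leaves running times open. We prove a polynomial rate, show that no efficient algorithm improves the constant, and extend the result to other losses.

Gaussian rounding of a semidefinite program is the classical way to obtain low-rank approximate solutions (So et al., 2008; Briët et al., 2010). Mei et al. (2017) show that rank-$K$ local maxima of the Max-Cut relaxation are within $O(1/K)$ of optimal. Theorem 7 matches the value of Gaussian rounding exactly, while never leaving width $K$.

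**Hardness of training:** Training small networks is NP-hard (Blum and Rivest, 1992; Goel et al., 2021). For some classification problems, hardness persists at every constant width (Khot and Saket, 2008; Ghoshal and Saket, 2019). Our reduction adapts those of Guruswami et al. (2012) and Briët et al. (2017), and the decoding argument in Lemma 11 is theirs.

**Other tools:** The generator form of Stein's equation is due to Barbour (1990). Running local search on a modified objective is known as non-oblivious local search (e.g., Filmus and Ward, 2014). Our saddle-point argument uses the coupling of Jin et al. (2017). To our knowledge, using Stein's equation to design a training loss with optimal second-order critical points is new.

## 3 Preliminaries

**Notations and assumptions:** A data set consists of pairs $(x_i,y_i)$, $i\le n$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $|y_i|\le1$. We write $\hat{\mathbb E}$ for the average over the data. The data come from a *quadratic teacher of size* $R\ge1$ if $y_i=\|U^\top x_i\|^2$ for some $U\in\mathbb R^{d\times r}$ with $\|U\|_F^2\le R$. A single teacher neuron is the case $r=1$.

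Throughout, $\gamma\sim N(0,I_K)$ is independent of everything else. The distance between two probability laws is the largest difference in expectation over functions that are $1$-Lipschitz and bounded by $1$. In hardness statements the data are rational.

**Metric of the progress:** The *error* of a predictor $h$ is $\hat{\mathbb E}(h(x)-y)^2$. Its *relative error* is this quantity divided by $\hat{\mathbb E}y^2$.

A *$(K,L)$-student* is a predictor $g(W^\top x)$, where $W\in\mathbb R^{d\times K}$, $\hat{\mathbb E}\|W^\top x\|^2\le1$, and $g$ is $L$-Lipschitz. The head $g$ may be a network of any size. Some regularity of $g$ is needed, because one real pre-activation can encode the index of a sample.

**Gradient descent dynamics:** A *surrogate* is a function $\Phi(u,y)\ge0$ that is $C^3$ in $u\in\mathbb R^K$. It is *$\Lambda$-regular*, for $\Lambda\ge1$, if

$$\Phi(0,y)\le\Lambda,\qquad \|\nabla_u^j\Phi\|\le\Lambda(1+\Phi)\quad(j=1,2,3),$$

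in operator norm. The objective is $F(W)=\hat{\mathbb E}\,\Phi(W^\top x,y)$. Objective (1) has $\Phi=\frac14(\|u\|^2-y)^2$, which is regular with an absolute constant $\Lambda$.

*Noisy gradient descent* with horizon $T$ is

$$W_0=0,\qquad W_{t+1}=W_t-\eta\nabla F(W_t)+\xi_t, \tag{2}$$

where the $\xi_t$ are independent and uniform in the Frobenius ball of radius $T^{-2}$. We measure negative curvature by

$$\chi(W)=\max\{0,-\lambda_{\min}(\nabla^2F(W))\}.$$

## 4 Analysis

The upper and lower bounds meet at one benchmark: pre-activations that are Gaussian given the label. We first show that gradient descent does at least as well as this benchmark. We then show that no efficient algorithm does better.

### 4.1 What does gradient descent guarantee on arbitrary data?

**Lemma 1 (average second-order optimality).** *For each $\Lambda$ there are $\eta,C>0$ with the following property. Let $\Phi$ be $\Lambda$-regular, $\delta\in(0,\frac12)$, and $T=\lceil C\delta^{-1}\log(dK/\delta)\rceil^5$. With probability at least $1-\delta$, the iterates (2) satisfy:*

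1. $\frac1T\sum_{t<T}\chi(W_t)\le\delta$;
2. $\frac1T\sum_{t<T}\langle\nabla F(W_t),(W_t-V)\Pi\rangle\le\delta(1+\|V\|_F^2)$ *for every $V\in\mathbb R^{d\times K}$ and every diagonal $0/1$ matrix $\Pi$;*
3. $F(W_T)\le F(W_t)+\delta$ *for all $t\le T$.*

The proof is in Appendix A. The next lemma turns these conditions into a statement about the pre-activations. For $B\in\mathbb R^{K\times K}$ define

$$\mathcal A_B\Phi(u,y)=y\,\mathrm{tr}\big(BB^\top\nabla_u^2\Phi\big)-u^\top\nabla_u\Phi .$$

This is the Ornstein–Uhlenbeck generator whose stationary law is that of $\sqrt y\,B\gamma$.

**Lemma 2.** *If the data come from a quadratic teacher of size $R$, then for every $W$,*

$$-\hat{\mathbb E}\,\mathcal A_B\Phi(W^\top x,y)\le\langle\nabla F(W),W\rangle+R\|B\|_F^2\,\chi(W).$$

*Proof.* With $u=W^\top x$ we have $\langle\nabla F(W),W\rangle=\hat{\mathbb E}\,u^\top\nabla_u\Phi$. Let $V_{ak}=U_aB_k^\top$, where $U_a$ and $B_k$ are columns of $U$ and $B$. Then

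$$\sum_{a,k}\nabla^2F(W)[V_{ak},V_{ak}]=\hat{\mathbb E}\sum_{a,k}(U_a^\top x)^2\,B_k^\top\nabla_u^2\Phi\,B_k=\hat{\mathbb E}\,y\,\mathrm{tr}(BB^\top\nabla_u^2\Phi).$$

The left side is at least $-\|U\|_F^2\|B\|_F^2\,\chi(W)$. ∎

The teacher directions are unknown, but the total curvature along them depends only on the labels and the student's pre-activations. This is why no assumption on the input distribution is needed.

### 4.2 What can any efficient algorithm do with $K$ neurons?

A *source* $\pi$ is the law of a pair $(y,\mu)$. Here $y\in[-1,1]$ is a label, and $\mu$ is a probability measure on $[-1,1]$ describing the teacher's pre-activation. Let $m$ and $s^2$ be the mean and variance of $\mu$. We require $\mathbb Es^2>0$. The source is *quadratic* if $y\ge0$ and $\mu$ is uniform on $\{\pm\sqrt y\}$.

A law of $(u,y)$ is *Gaussian over $\pi$* if

$$u=m\,b+s\,B\gamma,$$

where $(b,B)\in\mathbb R^K\times\mathbb R^{K\times K}$ is random, independent of $(y,\mu)\sim\pi$, and satisfies $\mathbb E\|B\|_F^2\le2/\mathbb Es^2$.

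**Lemma 3 (hardness).** *Fix $\pi$, $K$ and $\epsilon>0$. There is a constant $C$ such that the following two cases are NP-hard to distinguish, on data sets with $n\le Cd$ whose label law is within $\epsilon$ of that of $\pi$.*

- ***Yes:*** *Some $w_*$ with $\|w_*\|^2\le Cd$ has all $|w_*^\top x_i|\le1$, and every pair $(w_*^\top x_i,y_i)$ is within $\epsilon$ of the support of $(z,y)$, where $z\sim\mu$. If $\pi$ is quadratic, then $y_i=(w_*^\top x_i)^2$ exactly.*
- ***No:*** *For every $W\in\mathbb R^{d\times K}$ with $\hat{\mathbb E}\|W^\top x\|^2\le1$, the empirical law of $(W^\top x,y)$ is within $\epsilon$ of a law that is Gaussian over $\pi$.*

The proof is in Appendix B. For a quadratic source, a student in the No case must estimate a variance from $K$ Gaussian samples. The minimax relative risk of that problem is classical (Lehmann and Casella, 1998). We need the following form, proved in Appendix C.

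**Lemma 4.** *For every $K$ and $\delta>0$ there is a law of $y$ on $(0,1]$ such that every measurable $g$ satisfies*

$$\mathbb E\big(g(\sqrt y\,\gamma)-y\big)^2\ge\Big(\frac2{K+2}-\delta\Big)\mathbb Ey^2 .$$

### 4.3 Can a better optimizer replace one more neuron?

**Theorem 5 (gradient descent is optimal at every width).** *Let $K\ge1$ and $\delta\in(0,\frac12)$.*

*(a) Suppose the data come from a quadratic teacher of size $R$. Run noisy gradient descent on (1), with an absolute constant step size and a suitable horizon $T=O\big((R/\delta)^5\log^5(dKR/\delta)\big)$. With probability at least $1-\delta$,*

$$\hat{\mathbb E}\big(\|W_T^\top x\|^2-y\big)^2\le\frac2{K+2}\,\hat{\mathbb E}y^2+\delta .$$

*(b) For every $L$ there is $C=C(K,L,\delta)$ such that, on data sets with $n\le Cd$ and $\hat{\mathbb E}y^2\ge1/C$, it is NP-hard to distinguish these two cases:*

- *The data come from a single quadratic teacher neuron of size $Cd$.*
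- *Every $(K,L)$-student, and every predictor $\|W^\top x\|^2$ with $W\in\mathbb R^{d\times K}$, has relative error at least $\frac2{K+2}-\delta$.*

Thus relative error $\epsilon$ is reached by gradient descent when $K>2/\epsilon-2$, and is NP-hard to reach when $K<2/\epsilon-2$. A single neuron fits the data perfectly in both regimes, so the benefit of width is purely computational.

*Proof.* (a) Let $e=\|u\|^2-y$ and $\Phi=e^2/4$. Then $\nabla\Phi=eu$ and $\mathrm{tr}\,\nabla^2\Phi=(K+2)e+2y$. For $B=I/\sqrt{K+2}$,

$$\mathcal A_B\Phi=ye+\frac{2y^2}{K+2}-e(e+y)=\frac{2y^2}{K+2}-e^2. \tag{3}$$

Since $\|B\|_F\le1$, Lemma 2 gives

$$4f(W)\le\frac2{K+2}\hat{\mathbb E}y^2+\langle\nabla f(W),W\rangle+R\chi(W)\qquad\text{for all }W.$$

Average over $t<T$ and apply Lemma 1 with accuracy $\delta/(R+5)$, taking $V=0$ and $\Pi=I$. Part 3 of the lemma transfers the bound to $W_T$.

(b) We may assume $L\ge3$. Take the label law of Lemma 4 with accuracy $\delta/2$, and apply Lemma 3 to the corresponding quadratic source. The Yes case is as required.

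In the No case, consider a $(K,L)$-student. Clipping $g$ to $[0,1]$ does not increase its error, and makes $(g(u)-y)^2$ bounded and $O(L)$-Lipschitz. Its error is therefore at least

$$\mathbb E\big(g(\sqrt y\,B\gamma)-y\big)^2-O(L\epsilon)$$

for some random $B$ independent of $y$. Condition on $B$ and apply Lemma 4 to $g(B\,\cdot)$. Since $|\hat{\mathbb E}y^2-\mathbb Ey^2|\le2\epsilon$, a small enough $\epsilon$ gives the claim.

Finally, suppose $\|W^\top x\|^2$ has relative error at most $1$. Then $\hat{\mathbb E}\|W^\top x\|^2\le2$. The matrix $W/\sqrt2$ with head $\min\{2\|u\|^2,1\}$ is a $(K,3)$-student whose error is no larger. ∎

**Corollary 6 (super-polynomial acceleration).** *For every $K$ there is a family of data sets, each labeled by a single quadratic neuron, with the following two properties.*

- *With $K+1$ neurons, noisy gradient descent on (1) reaches relative error $\frac{2}{K+5/2}$ in $O(d^5\log^5d)$ iterations, with probability at least $2/3$.*
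- *With $K$ neurons, no randomized polynomial-time algorithm does so, unless NP = RP.*

*Proof.* The target lies strictly between $\frac2{K+3}$ and $\frac2{K+2}$. Take the Yes instances of Theorem 5(b) with a small $\delta$. Part (a), with width $K+1$, $R=Cd$ and a small constant accuracy, gives the first claim. An algorithm as in the second claim would distinguish the two cases of part (b), because its error can be checked. ∎

### 4.4 Is the optimality special to the square loss?

Identity (3) has the form

$$\mathcal A_B\Phi=\mathbb E_\gamma\,\ell(\sqrt y\,B\gamma,y)-\ell(u,y),$$

with $\ell=e^2$. This is Stein's equation, and for the square loss its solution happens to be $\ell/4$. For another loss, we solve the equation and run gradient descent on the solution.

Let $\ell:\mathbb R^K\times[0,1]\to[0,\infty)$ be continuous, with at most polynomial growth. It may include any fixed head applied to the pre-activations.

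**Theorem 7 (every loss).** *Let $\delta\in(0,\frac12)$.*

*(a) For every $B$ there is a regular surrogate $\Phi$ with the following property. On any data from a quadratic teacher of size $R$, noisy gradient descent with a suitable horizon $T=O(R^5\log^5(2dR))$ satisfies, with probability at least $1-\delta$,*

$$\min_{t<T}\hat{\mathbb E}\,\ell(W_t^\top x,y)\le\hat{\mathbb E}\,\mathbb E_\gamma\,\ell(\sqrt y\,B\gamma,y)+\delta .$$

*The surrogate, the step size and the implied constant depend only on $\ell$, $B$ and $\delta$.*

*(b) Let $\lambda$ be a law on $[0,1]$ that is not concentrated at $0$, and put*

$$G=\inf_B\ \mathbb E_{y\sim\lambda,\gamma}\,\ell(\sqrt y\,B\gamma,y).$$

*Fix $N,\epsilon>0$. On data sets whose label law is within $\epsilon$ of $\lambda$, it is NP-hard to distinguish these two cases:*

- *The data come from a single quadratic teacher neuron of size $O(d)$.*
- *Every $W\in\mathbb R^{d\times K}$ with $\hat{\mathbb E}\|W^\top x\|^2\le N$ has $\hat{\mathbb E}\,\ell(W^\top x,y)\ge G-\delta$.*

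*If $\ell\ge c\|u\|^2-c'$ for constants $c,c'>0$, the restriction on $W$ can be dropped.*

Taking $B$ nearly optimal in (a) matches (b). So gradient descent is optimal separately for each width, each loss and each label distribution.

*Proof.* (a) We first smooth the loss. Choose an integer $k\ge1$ with $\ell=o(\|u\|^{2k})$, and let $\varepsilon>0$. The function $(\ell-\varepsilon\|u\|^{2k})_+$ is continuous and compactly supported. Mollifying it in $u$ gives a function $h$ that is uniformly within $\varepsilon$ of it and has bounded derivatives of each order. Put $\ell'=h+\varepsilon+\varepsilon\|u\|^{2k}$. Then

$$\ell\le\ell'\le\ell+2\varepsilon+\varepsilon\|u\|^{2k}.$$

Let $\bar\ell(y)=\mathbb E_\gamma\ell'(\sqrt y\,B\gamma,y)$. For small $\varepsilon$ we have $\bar\ell(y)\le\mathbb E_\gamma\ell(\sqrt y\,B\gamma,y)+\delta/2$ for all $y\in[0,1]$. Define

$$\Phi(u,y)=c_0+\int_0^\infty\Big[\mathbb E_\gamma\,\ell'\Big(e^{-t}u+\sqrt{(1-e^{-2t})y}\;B\gamma,\ y\Big)-\bar\ell(y)\Big]dt. \tag{4}$$

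We check that $\Phi$ is regular.

- The contribution of $h$ to the integrand is $O(e^{-t}(1+\|u\|))$, and its $j$-th derivative in $u$ is $O(e^{-jt})$.
- The contribution of $\|u\|^{2k}$ is a polynomial in $u$ with leading part $e^{-2kt}\|u\|^{2k}$ and all other coefficients $O(e^{-t})$.

So the integral converges and may be differentiated in $u$. Uniformly in $y$,

$$\Phi=\frac{\varepsilon}{2k}\|u\|^{2k}+O\big((1+\|u\|)^{2k-1}\big),$$

and the first three derivatives of $\Phi$ are $O((1+\|u\|)^{2k-1})$. For a large constant $c_0$, $\Phi$ is therefore nonnegative and regular.

The expectation in (4) is $P_t\ell'$, where $P_t$ is the semigroup generated by $\mathcal A_B$. Hence

$$\mathcal A_B\Phi=\int_0^\infty\partial_tP_t\ell'\,dt=\bar\ell-\ell'.$$

Lemma 2 now gives

$$\hat{\mathbb E}\,\ell(W^\top x,y)\le\hat{\mathbb E}\,\bar\ell(y)+\langle\nabla F(W),W\rangle+R\|B\|_F^2\chi(W).$$

Average over $t<T$ and apply Lemma 1 with accuracy $\delta/(2+2R\|B\|_F^2)$.

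(b) Apply Lemma 3 to the quadratic source with label law $\lambda$, and to the matrix $W/\sqrt N$. We claim that the No case gives the stated bound once the accuracy in Lemma 3 is small enough.

Otherwise there are empirical laws of $(W^\top x,y)$, along a sequence of accuracies tending to zero, whose mean loss is below $G-\delta$. The associated random matrices $B$ have bounded second moments, so a subsequence converges in law. Along it, the empirical laws converge weakly to the law of $(\sqrt{Ny}\,B\gamma,y)$, with $B$ independent of $y\sim\lambda$. Because $\ell$ is continuous and nonnegative, this limit has mean loss at most $G-\delta$. Conditioning on $B$ shows that its mean loss is at least $G$, a contradiction.

For the last assertion take $N=(G+c')/c$. ∎

**Corollary 8.** *Let $p\ge1$, let the teacher be $|w_*^\top x|^p$, and let the student be $\sum_{k\le K}|x^\top w^{(k)}|^p$. Put*

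$$v_p=\frac{\mathrm{Var}\,|\gamma_1|^p}{(\mathbb E|\gamma_1|^p)^2}.$$

*On every such data set, noisy gradient descent on a surrogate reaches error $\frac{v_p}{K+v_p}\hat{\mathbb E}y^2+\delta$, in the sense of Theorem 7(a). Reaching relative error $\frac{v_p}{K+v_p}-\delta$ is NP-hard.*

*Proof.* Apply Theorem 7 to the labels $y_i^{2/p}$ and the loss $\ell(u,y)=(\sum_k|u_k|^p-y^{p/2})^2$. This loss grows at least quadratically. The Gaussian benchmark has relative error $\mathbb E(Z-1)^2$, where $Z=\sum_k|(B\gamma)_k|^p$.

The summands of $Z$ have nonnegative covariances, because $|z|^p$ has only even Hermite components. By Cauchy–Schwarz, $\mathrm{Var}\,Z\ge v_p(\mathbb EZ)^2/K$, with equality when $B$ is a multiple of $I$. Minimizing $(\mathbb EZ-1)^2+v_p(\mathbb EZ)^2/K$ over $\mathbb EZ$ gives $v_p/(K+v_p)$. ∎

The surrogate matters. For $p=K=1$ the threshold is $1-2/\pi$. Now take inputs proportional to $(1,\epsilon)$, $(-1,\epsilon)$, $(0,1)$, with teacher $(1,0)$. The original square loss has a strict local minimum at $w=(0,\frac{2\epsilon}{1+2\epsilon^2})$. Its relative error is $1/(1+2\epsilon^2)$, which is arbitrarily close to $1$.

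### 4.5 For which activations does over-parametrization help?

Let $\sigma:[-1,1]\to[-1,1]$ be differentiable, with $\sigma$ and $\sigma'$ both $M$-Lipschitz. We say that the data come from a *$\sigma$-neuron of size $R$ with tolerance $\nu$* if some $w_*$ satisfies

$$\|w_*\|^2\le R,\qquad|w_*^\top x_i|\le1,\qquad|y_i-\sigma(w_*^\top x_i)|\le\nu\quad\text{for all }i.$$

The tolerance allows the data to be rational.

If $\sigma$ is monotone, the constraints on each $w_*^\top x_i$ define an interval. One neuron can then be trained by convex optimization (see also Kakade et al., 2011). For other activations, define

$$D=\sup\big\{|\sigma(z_1)-\sigma(z_2)|:\ z_1<z_2<z_3<z_4,\ \sigma(z_1)=\sigma(z_3),\ \sigma(z_2)=\sigma(z_4)\big\},$$

with $D=0$ if there is no such quadruple.

**Theorem 9 (every smooth activation).** *Suppose $\sigma$ is not monotone.*

*(a) For $K\ge2$ and $\nu\ge0$ there are a regular surrogate and a fixed head with the following property. On any data from a $\sigma$-neuron of size $R\ge1$ with tolerance $\nu$, noisy gradient descent with a suitable horizon $O_K(R^5\log^5(2dR))$ returns, with probability at least $6/7$, a $(K,O(M))$-student with error at most*

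$$\Big(\nu+\sqrt{\tfrac{D^2}4+\tfrac{135M^2}{K-1}}\Big)^2 .$$

*(b) There is $c=c(\sigma)>0$ such that, for all fixed $K$, $L$ and $\delta,\nu>0$, it is NP-hard to distinguish these two cases:*

- *The data come from a $\sigma$-neuron of size $O(d)$ with tolerance $\nu$.*
- *Every $(K,L)$-student has error at least $\max\{D^2/4,\ c/K\}-\delta$.*

The proof is in Appendix D. As $\nu\to0$, there are exactly three behaviors.

| Activation | Examples (suitably rescaled) | Best efficient error at width $K$ |
|---|---|---|
| monotone | sigmoid, softplus | $0$, already at $K=1$ |
| not monotone, $D=0$ | $z^2$, GELU, SiLU | $\Theta(1/K)$ |
| $D>0$ | a sine with two periods | $D^2/4+O(1/K)$ |

## 5 Conclusion

For a quadratic teacher neuron on worst-case inputs, the acceleration from width cannot be reproduced by any efficient optimizer, unless NP = RP. Gradient descent already obtains the best guarantee available with $K$ neurons, and one more neuron strictly improves it. Stein's equation extends this optimality to other losses and to the activations $|z|^p$. A related surrogate handles all smooth activations up to a constant factor.

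Three questions remain. We do not know whether the threshold $2/(K+2)$ persists when $K$ grows polynomially with $d$. Our polynomial rates use injected noise, and we prove no rate without it. For general activations, we have not shown that gradient descent attains the exact constant.

## A Proof of Lemma 1

Write $T=\tau^5$ with $\tau=\lceil C\delta^{-1}\log(dK/\delta)\rceil$, and let $g_t=\nabla F(W_t)$. Norms on $\mathbb R^{d\times K}$ are Frobenius norms. The constants $C_1,C_2,\dots$ depend only on $\Lambda$, and $C$ is chosen large in terms of them.

**Descent.** Since $\|x_i\|\le1$, we have $\|\nabla^jF\|\le\Lambda(1+F)$ for $j=1,2,3$. In particular $\log(1+F)$ is $\Lambda$-Lipschitz. Within distance $1/\Lambda$ of the set $\{F\le\Lambda+1\}$, the first three derivatives of $F$ are therefore bounded by $\beta=3\Lambda(\Lambda+2)$.

Take $\eta=1/(2\Lambda\beta)$. A step from a point with $F\le\Lambda+1$ has length at most $1/\Lambda$. Since $\beta\le1/\eta$,

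$$F(W_{t+1})\le F(W_t)+\langle g_t,\xi_t-\eta g_t\rangle+\frac{\|\xi_t-\eta g_t\|^2}{2\eta}\le F(W_t)-\frac\eta2\|g_t\|^2+\frac{T^{-4}}{2\eta}.$$

The last terms add up to at most $\delta$ over the whole run. By induction $F(W_t)\le\Lambda+1$ for all $t\le T$. This also proves part 3, and gives

$$\sum_{t<T}\|g_t\|^2\le C_1. \tag{5}$$

**Part 2.** Each step has length at most $1$, so $\|W_t-\eta g_t\|\le T$ for $t<T$. Hence

$$\|(W_{t+1}-V)\Pi\|^2\le\|(W_t-V)\Pi\|^2-2\eta\langle g_t,(W_t-V)\Pi\rangle+\eta^2\|g_t\|^2+\frac{2(T+\|V\|)}{T^2}+T^{-4}.$$

Summing and using (5) gives $\sum_{t<T}\langle g_t,(W_t-V)\Pi\rangle\le C_2(1+\|V\|^2)$. Divide by $T$.

**Part 1.** Split the run into windows of $\tau$ steps. Call the window starting at time $s$ *still* if $\|W_t-W_s\|\le\frac1{3\tau}$ for all $s\le t\le s+\tau$.

In a window that is not still, $\eta\sum\|g_t\|\ge\frac1{4\tau}$. By Cauchy–Schwarz, $\sum\|g_t\|^2\ge(16\eta^2\tau^3)^{-1}$ over that window. By (5) there are at most $C_3\tau^3$ such windows. They contain a fraction at most $C_3/\tau$ of all steps.

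Next we show that a window with $\chi(W_s)\ge\delta/2$ is unlikely to be still. Condition on the past and on all noise in the window except $\xi_s$. Let $H=\nabla^2F(W_s)$, and let $E$ be a unit eigenvector for its smallest eigenvalue. Then

$$a:=\|I-\eta H\|=1+\eta\chi(W_s),\qquad(I-\eta H)E=aE.$$

Suppose two values of $\xi_s$ that differ by $\omega E$ both make the window still. The difference $\Delta_j$ of the two trajectories at time $s+j$ satisfies

$$\Delta_1=\omega E,\qquad\Delta_{j+1}=(I-\eta H+Q_j)\Delta_j,\qquad\|Q_j\|\le\frac{\eta\beta}{3\tau}\le\frac1{3\tau}.$$

Expanding the product,

$$\|\Delta_\tau-a^{\tau-1}\omega E\|\le\Big[\big(a+\tfrac1{3\tau}\big)^{\tau-1}-a^{\tau-1}\Big]|\omega|\le\tfrac12a^{\tau-1}|\omega|.$$

Stillness gives $\|\Delta_\tau\|\le\frac12$, so $|\omega|\le(1+\eta\delta/2)^{1-\tau}$.

Thus the values of $\xi_s$ that make the window still meet each line parallel to $E$ in a set of diameter at most $(1+\eta\delta/2)^{1-\tau}$. For a ball of radius $\rho$ in dimension $dK$, the volume of a central section divided by the volume of the ball is at most $\sqrt{dK}/\rho$. By Fubini's theorem and a union bound, the probability that some still window has $\chi(W_s)\ge\delta/2$ is at most

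$$T^3\sqrt{dK}\,(1+\eta\delta/2)^{1-\tau}\le\delta.$$

Outside this event, $\chi\le\delta/2+\beta/(3\tau)$ throughout every still window, and $\chi\le\beta$ at all other times. The average of $\chi$ is then at most $\delta/2+C_4/\tau\le\delta$. ∎

## B Proof of Lemma 3

A Smooth Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and a map $p_{e,v}:[q]\to[q']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $A:\mathcal V\to[q]$ *satisfies* $e=(v,v')$ if $p_{e,v}(A(v))=p_{e,v'}(A(v'))$. We use the following result of Guruswami et al. (2012), as stated in Theorem 2.1 of the arXiv version of Briët et al. (2017).

**Theorem 10.** *For all $\zeta,\kappa>0$ there are integers $q,q'$, and an integer $J$ depending only on $\zeta$, such that the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\zeta$ fraction. The instances have these properties:*

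1. *For every $v$ and $i\ne j$, at most a $\kappa$ fraction of the edges $e$ at $v$ have $p_{e,v}(i)=p_{e,v}(j)$.*
2. *Every preimage $p_{e,v}^{-1}(j)$ has at most $J$ elements.*
3. *Every set containing an $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.*

Call a family of vectors $(a_{v,i})_{v\in\mathcal V,\,i\in[q]}$ *consistent* if, for every edge $e=(v,v')$ and every $j\in[q']$,

$$\sum_{i\in p_{e,v}^{-1}(j)}a_{v,i}=\sum_{i\in p_{e,v'}^{-1}(j)}a_{v',i}. \tag{6}$$

Write $N_v=\sum_i\|a_{v,i}\|^2$.

**Lemma 11 (decoding).** *For all $N\ge1$ and $\theta\in(0,1)$ there are $\zeta,\kappa>0$ with the following property. In a No instance of Theorem 10, let $(a_{v,i})$ be consistent, with the average of $N_v$ at most $N$. Then at most a $\theta$ fraction of the vertices have $\max_i\|a_{v,i}\|>\theta$.*

*Proof.* Put $S=32N/\theta^3$ and $\zeta=\theta^2/(16S^2)$. This determines $J$. Put $\kappa=\theta^2/(16J^4S^2)$.

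Suppose the conclusion fails. By Markov's inequality, the set $\mathcal V'$ of vertices with $\max_i\|a_{v,i}\|>\theta$ and $N_v\le2N/\theta$ has density at least $\theta/2$. It spans at least a $\theta^2/8$ fraction of the edges. For $v\in\mathcal V'$ let

$$I_v=\{i:\|a_{v,i}\|\ge\theta/4\},\qquad I_v'=\{i:\|a_{v,i}\|\ge\theta/(4J)\}.$$

Then $|I_v|\le S$ and $|I'_v|\le J^2S$.

Discard each edge $e$ for which $p_{e,v}$ is not injective on $I'_v$ at some endpoint $v\in\mathcal V'$. By property 1 and regularity, this removes at most a $\kappa J^4S^2=\theta^2/16$ fraction of the edges.

Let $e=(v,v')$ be a remaining edge inside $\mathcal V'$. Choose $i$ with $\|a_{v,i}\|>\theta$ and put $j=p_{e,v}(i)$. The other terms on the left of (6) lie outside $I'_v$, so the left side has norm greater than $3\theta/4$. On the right, the terms outside $I'_{v'}$ contribute at most $\theta/4$, and at most one term lies in $I'_{v'}$. That term must exist and have norm greater than $\theta/2$. Hence some pair of labels in $I_v\times I_{v'}$ satisfies $e$.

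Label each $v\in\mathcal V'$ uniformly at random from $I_v$. In expectation this satisfies at least a $\theta^2/(16S^2)=\zeta$ fraction of the edges, a contradiction. ∎

**Lemma 12 (invariance).** *Let $z_i$ be i.i.d. on $[-1,1]$ with mean $m$ and variance $s^2$, and let $\tilde z_i$ be i.i.d. $N(m,s^2)$. For any $a_i\in\mathbb R^K$ and any $1$-Lipschitz $\psi$,*

$$\Big|\mathbb E\psi\Big(\sum_iz_ia_i\Big)-\mathbb E\psi\Big(\sum_i\tilde z_ia_i\Big)\Big|\le C_K\Big(\sum_i\|a_i\|^3\Big)^{1/3}.$$

*Proof.* This is Lindeberg's argument. The function $\psi_h=\mathbb E\psi(\cdot+h\gamma)$ is within $h\sqrt K$ of $\psi$, and its third directional derivatives are $O(h^{-2})$. Replace $z_i$ by $\tilde z_i$ one index at a time. The first two moments agree and the third absolute moments are bounded. So each replacement changes $\mathbb E\psi_h$ by $O(h^{-2}\|a_i\|^3)$. Take $h=(\sum_i\|a_i\|^3)^{1/3}$. ∎

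*Proof of Lemma 3.* **Constants.** Let $N=2/\mathbb Es^2$, and let $\theta>0$ be small in terms of $K$, $N$ and $\epsilon$. Lemma 11 and Theorem 10 then determine $q$.

Let $\mathcal Q$ be the law of $(y,z)\in[-1,1]^{1+q}$, where $(y,\mu)\sim\pi$ and $z_1,\dots,z_q$ are i.i.d. from $\mu$. It satisfies $\mathbb E\,zz^\top\succeq(\mathbb Es^2)I$.

Approximate $\mathcal Q$ by the uniform law $\mathcal Q'$ on a finite multiset of rational points of $[-1,1]^{1+q}$, each within $\epsilon$ of the support of $\mathcal Q$. Make the approximation close enough that

- $\mathbb E_{\mathcal Q'}zz^\top\succeq I/N$, and
- the two laws have a coupling with $\mathbb E(|y-y'|+\|z-z'\|)\le\theta$.

If $\pi$ is quadratic, use points of the form $(c^2,\pm c,\dots,\pm c)$ with $c$ rational. The multiset does not depend on the instance.

**Reduction.** Let $d=q|\mathcal V|$. Let $P$ be the orthogonal projector of $\mathbb R^d$ onto the subspace of consistent scalar families. It is rational and computable in polynomial time. For each vertex $v$ and each point $(y,z)$ of the multiset, create a sample with label $y$ and input

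$$x=q^{-1}P(e_v\otimes z).$$

Then $\|x\|\le1$ and $n=O(d)$. The label law is within $\theta$ of that of $\pi$.

**Yes case.** Let $A$ satisfy all edges, and put $w_*=q\sum_ve_v\otimes e_{A(v)}$. This vector is consistent and has $\|w_*\|^2=qd$. Also $w_*^\top x=z_{A(v)}$. All the assertions of the Yes case follow.

**No case.** Given $W$, let $a_{v,i}\in\mathbb R^K$ be the rows of $q^{-1}PW$. They form a consistent family, and $W^\top x=\sum_iz_ia_{v,i}$. The condition $\hat{\mathbb E}\|W^\top x\|^2\le1$ and the bound on $\mathbb E_{\mathcal Q'}zz^\top$ show that the average of $N_v$ is at most $N$.

We now change the law of $(W^\top x,y)$ in two steps.

1. Replace $\mathcal Q'$ by $\mathcal Q$. This moves the law by at most $\theta(1+\sqrt N)$.
2. Given $(v,y,\mu)$, replace each $z_i$ by $\tilde z_i\sim N(m,s^2)$. By Lemma 11, all but a $\theta$ fraction of the vertices have $\sum_i\|a_{v,i}\|^3\le\theta N_v$. By Lemma 12 and Jensen's inequality, this moves the law by at most $2\theta+C_K(\theta N)^{1/3}$.

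The result is the law of $(mb_v+sB_v\gamma,\,y)$, where $v$ is uniform and

$$b_v=\sum_ia_{v,i},\qquad B_v=\Big(\sum_ia_{v,i}a_{v,i}^\top\Big)^{1/2}.$$

Since $\|B_v\|_F^2=N_v$, this law is Gaussian over $\pi$. For small $\theta$ the total change is at most $\epsilon$. ∎

## C Proof of Lemma 4

Let $1/y$ have the Gamma law with shape $a>2$ and rate $1$, so that $\mathbb Ey^2<\infty$. Given $u=\sqrt y\,\gamma$, the variable $1/y$ is Gamma with shape $a'=a+K/2$ and rate $b=1+\|u\|^2/2$. Therefore

$$\mathbb E[y\mid u]=\frac b{a'-1},\qquad\mathbb E[y^2\mid u]=\frac{b^2}{(a'-1)(a'-2)},\qquad\mathrm{Var}(y\mid u)=\frac{\mathbb E[y^2\mid u]}{a'-1}.$$

So every $g$ satisfies $\mathbb E(g(u)-y)^2\ge\mathbb Ey^2/(a'-1)$. As $a\downarrow2$, the factor $1/(a'-1)$ tends to $2/(K+2)$. Fix $a$ so that the two differ by at most $\delta/2$.

Now condition on $y\le Y$. We may clip $g$ to $[0,Y]$, and then $(g-y)^2\le y^2$ on the event $y>Y$. Hence

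$$\mathbb E\big[(g-y)^2\mathbf 1_{y\le Y}\big]\ge\frac{\mathbb Ey^2}{a'-1}-\mathbb E\big[y^2\mathbf 1_{y>Y}\big].$$

For large $Y$ the last term is at most $\frac\delta2\mathbb Ey^2$, so the conditioned law satisfies the required inequality. The inequality is unchanged by rescaling $y$ to $y/Y$. ∎

## D Proof of Theorem 9

For $A\subseteq[-1,1]$, let $\mathcal H(A)\subset\mathbb R^2$ be the convex hull of $\{(z,z^2):z\in A\}$.

**Lemma 13 (separation).** *Let $b-a>D$, and suppose that $A=\{\sigma\le a\}$ and $A'=\{\sigma\ge b\}$ are nonempty. Then*

$$\mathrm{dist}\big(\mathcal H(A),\mathcal H(A')\big)\ge\frac{b-a}{\sqrt5\,M}.$$

*Proof.* No four points alternate between $A$ and $A'$. Otherwise the intermediate value theorem would give four points with values alternating between $a$ and $b$, contradicting $b-a>D$. So $A\cup A'$ consists of two or three consecutive blocks, each contained in one of the two sets.

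With two blocks, the first coordinates of the two hulls differ by at least $(b-a)/M$.

With three blocks, suppose $A$ is in the middle; the other case is symmetric. Let $\alpha=\min A$ and $\beta=\max A$. The minimum of $\sigma$ is attained in $[\alpha,\beta]\subset(-1,1)$, and $\sigma'$ vanishes at that point. For $z\in A'$ with $z>\beta$, it follows that $|\sigma'|\le M(z-\alpha)$ on $[\beta,z]$. Therefore

$$b-a\le\sigma(z)-\sigma(\beta)\le M(z-\alpha)(z-\beta).$$

By symmetry, $b-a\le M(z-\alpha)(z-\beta)$ also holds for $z\in A'$ with $z<\alpha$.

So the affine function $(p_1,p_2)\mapsto p_2-(\alpha+\beta)p_1+\alpha\beta$ is at most $0$ on $\mathcal H(A)$ and at least $(b-a)/M$ on $\mathcal H(A')$. Its gradient has norm at most $\sqrt5$. ∎

*Proof of Theorem 9(a).* Let $k=K-1$. Write the pre-activations as $(u_0,u)\in\mathbb R\times\mathbb R^k$, and put $p=(u_0,\|u\|^2)$. Define

$$\mathcal H_y=\mathcal H(\{z:|\sigma(z)-y|\le\nu\}),\qquad d_y(p)=\mathrm{dist}(p,\mathcal H_y).$$

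Only labels with $\mathcal H_y\neq\emptyset$ occur, and we consider only those.

**The head.** Put

$$\rho_y(p)=\nu+\sqrt{D^2/4+5M^2d_y(p)^2}.$$

For $y<y'$, apply Lemma 13 with $a=y+\nu$ and $b=y'-\nu$. This gives, for every $p$,

$$y'-y\le2\nu+\max\big\{D,\ \sqrt5M\,(d_y(p)+d_{y'}(p))\big\}\le\rho_y(p)+\rho_{y'}(p).$$

Hence the $\sqrt5M$-Lipschitz function $g(p)=\inf_y\,(y+\rho_y(p))$ satisfies

$$|g(p)-y|\le\rho_y(p)\qquad\text{for all }y\text{ and }p. \tag{7}$$

The head first projects $p$ onto the box $[-1,1]\times[0,1]$ and then applies $g$. The projection does not increase any $d_y$, so (7) still holds. It also makes the head $O(M)$-Lipschitz in $(u_0,u)$.

**The surrogate.** Let $\psi_y$ be the convolution of $d_y^2$ with $N(0,I_2/(2k))$, and put $\Phi=\psi_y(p)$. The function $d_y^2$ is convex and has a $2$-Lipschitz gradient. Consequently:

- $\psi_y$ is convex, $\nabla^2\psi_y\preceq2I$, and $\|\nabla^3\psi_y\|=O(\sqrt k)$;
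- $\psi_y\ge d_y^2$ everywhere, and $\psi_y\le1/k$ on $\mathcal H_y$;
- $\|\nabla\psi_y\|\le2\sqrt{\psi_y}$, and both $|u_0|$ and $\|u\|^2$ are at most $1+\sqrt\Phi$.

By the chain rule, $\Phi$ is regular with a constant depending only on $K$.

**The bound.** For a sample with $z=w_*^\top x$, define

$$\mathcal A\Phi=(z-u_0)\,\partial_{u_0}\Phi-\tfrac12u^\top\nabla_u\Phi+\frac{z^2}{2k}\,\mathrm{tr}\,\nabla_u^2\Phi .$$

The chain rule gives

$$\mathcal A\Phi=\big\langle\nabla\psi_y(p),(z,z^2)-p\big\rangle+\frac{2z^2\|u\|^2}k\,\partial_2^2\psi_y(p).$$

Since $(z,z^2)\in\mathcal H_y$ and $\psi_y$ is convex,

$$\mathcal A\Phi\le\frac1k-\Phi+\frac{4(1+\sqrt\Phi)}k\le\frac{13}k-\frac\Phi2 .$$

Apply Lemma 1 with accuracy $\delta'=1/(7Rk)$, and average $\mathcal A\Phi$ over the data and over $t<T$. Its three terms are bounded below as follows.

- The first is at least $-(1+R)\delta'$, by part 2 with $\Pi$ selecting the first column and $V=w_*e_1^\top$.
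- The second is at least $-\delta'/2$, by part 2 with $\Pi$ selecting the other columns and $V=0$.
- The third is at least $-R\delta'/2$, by part 1. Indeed its data average is $\frac1{2k}\sum_{j\ge2}\nabla^2F[w_*e_j^\top,w_*e_j^\top]$.

Their sum is at least $-3R\delta'$. With part 3 we get

$$F(W_T)\le\frac{26}k+7R\delta'=\frac{27}k.$$

Thus $\hat{\mathbb E}\,d_y^2\le27/k$. The error bound now follows from (7) and Minkowski's inequality. Also $\hat{\mathbb E}\|W_T^\top x\|^2=O(1)$, so after a constant rescaling the predictor is a $(K,O(M))$-student. ∎

*Proof of Theorem 9(b).* We apply Lemma 3 to sources with two equally likely labels $y$ and $y'$, each paired with a measure on its level set. For small $\epsilon$, the Yes case gives a $\sigma$-neuron with tolerance $\nu$. As in Theorem 5(b), it then suffices to bound the error under laws that are Gaussian over the source. We construct two sources and use the one with the larger bound.

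**The bound $D^2/4$.** Suppose $D>0$. Choose a quadruple in the definition of $D$ whose two values $y,y'$ have $|y-y'|$ close to $D$. The chords of the parabola over $\{z_1,z_3\}$ and over $\{z_2,z_4\}$ cross. So there are measures on these two pairs with the same mean and the same positive variance. Under any law that is Gaussian over this source, $u$ is independent of the label. Every predictor then has error at least $(y-y')^2/4$.

**The bound $c/K$.** Since $\sigma$ is not monotone, there are $a<m<a'$ with $\sigma(m)$ strictly above both $\sigma(a)$ and $\sigma(a')$, or strictly below both. Assume the former; the other case is symmetric. Fix a closed interval $I$ of positive length strictly between $\max\{\sigma(a),\sigma(a')\}$ and $\sigma(m)$.

For $y\in I$, let $z_-(y)<m<z_+(y)$ be the solutions of $\sigma(z)=y$ closest to $m$ on each side. The measure on these two points with mean $m$ has variance

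$$s^2(y)=(m-z_-(y))(z_+(y)-m).$$

This variance is positive and decreasing in $y$. Let $c_1$ be the total decrease of $\log s^2$ over $I$.

Split $I$ into $\lceil\sqrt K\rceil$ equal parts. One part has endpoints $y,y'$ with

$$|y-y'|\ge\frac{|I|}{2\sqrt K},\qquad\Delta:=\Big|\log\frac{s^2(y)}{s^2(y')}\Big|\le\frac{c_1}{\sqrt K}.$$

Use these two labels. Their measures have the same mean, so $u$ is a function of $s\gamma$ and of randomness independent of the label. Let $\phi$ and $\phi'$ be the densities of $s(y)\gamma$ and $s(y')\gamma$. Then

$$\int\sqrt{\phi\phi'}=\cosh(\Delta/2)^{-K/2}\ge e^{-K\Delta^2/16}\ge e^{-c_1^2/16}.$$

Every predictor therefore has error at least

$$\frac{(y-y')^2}4\int\min\{\phi,\phi'\}\ \ge\ \frac{(y-y')^2}8\Big(\int\sqrt{\phi\phi'}\Big)^2\ \ge\ \frac{|I|^2e^{-c_1^2/8}}{32K}.$$

This is the bound $c/K$, with $c$ depending only on $\sigma$. ∎
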